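\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}

\title{A Sharp Computational Threshold for Learning\\ High Dimensional Bounded Discrete Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

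\begin{document}
\maketitle

\begin{abstract}
Graphical models for bounded counts are fitted with normalization-free surrogates for the likelihood, and these surrogates can fail when the counts accumulate at the ends of their support. We show, under a standard cryptographic assumption, that no polynomial-time estimator avoids this failure, even when maximum likelihood succeeds. For every support bound and base measure, including the Ising model, we plant an arbitrary small graph in a sparse, fully observed pairwise model on $p$ nodes. Its parameters are bounded and its Fisher information has eigenvalues in $[p^{-\varepsilon},p^{\varepsilon}]$. Maximum likelihood recovers the whole graph from $p^{O(\varepsilon)}$ observations. Yet no polynomial-time procedure, given any polynomial number of observations, can tell one planted graph from another. We then locate the onset of hardness. Let $\iota^*$ be the largest probability that a node-conditional distribution can give to the interior of the support. If all nodes have interior mass at least a constant $\tau>\iota^*/2$, a convex program recovers the graph at a cost polynomial in the interaction strength. For every $\tau<\iota^*/2$, the problem is intractable.
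\end{abstract}

\section{Introduction}

Graphical models describe conditional dependence among many variables, and in genomics and ecology these variables are often counts. The Poisson graphical model of \citet{besag74} can be normalized only if its interactions are nonpositive. Restricting the counts to $\{0,\ldots,R\}$ lifts this restriction \citep{yang13}. \citet{meng26} call the resulting distributions \emph{bounded discrete graphical models} (BDGMs) and fit them by $\ell_1$-regularized generalized score matching, which avoids the intractable normalizing constant. In their experiments, graph recovery is accurate until a large share of the counts reaches the boundary of the support, and then it collapses.

There are three possible reasons for such a failure. The data may carry too little information, the surrogate loss may waste the information, or the information may be inaccessible to every efficient algorithm. The third possibility concerns all normalization-free methods, including pseudo-likelihood, ratio matching \citep{hyvarinen07} and interaction screening \citep{vuffray20}. It raises a basic question: \emph{if maximum likelihood learns a pairwise graphical model from $n$ observations, can some polynomial-time estimator learn it from $\poly(n,p)$ observations?}

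Existing results leave this open. Efficient algorithms for discrete pairwise models use a number of observations exponential in the width, that is, the largest $\ell_1$ norm of the parameters at a node \citep{klivans17,wu19,vuffray20}. The exponential lower bound of \citet{santhanam12} uses models that maximum likelihood cannot distinguish either. Score matching can be far less efficient than maximum likelihood \citep{koehler23}, but this is a statement about one estimator. On the positive side, surrogates have polynomial sample complexity in several families with an intractable likelihood or a large width \citep{pabbaraju23,gaitonde24,chandrasekaran25,daskalakis25}. Known hardness results change the task. They replace the observations by their moments \citep{bresler14,montanari15}, allow hidden nodes \citep{bogdanov08} or interactions of growing order \citep{klivans17}, or concern identity testing \citep{bezakova20} or the generation of new samples \citep{risteski26}.

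We answer the question negatively, assuming that the decisional Diffie--Hellman problem is hard in bilinear groups. Theorem~\ref{thm:main} gives well-conditioned BDGMs whose graph is determined by $p^{O(\varepsilon)}$ observations and cannot be found in polynomial time. To our knowledge, this is the first superpolynomial gap between the statistical and the computational cost of learning the graph of a fully observed pairwise model, even for the Ising model. Theorems~\ref{thm:easy} and~\ref{thm:hard} show that boundary concentration governs this gap, and they give the critical amount. For the bounded Poisson model with $R=5$, hardness begins when a node may put about $58\%$ of its mass on $\{0,5\}$.

The proofs borrow several devices. Encoding circuits in Markov random fields appears in \citet{bogdanov08}. Producing higher-order interactions with conditionally independent units is familiar from restricted Boltzmann machines \citep{leroux08,bresler19}; here those units are observed. Splitting wires into parity shares comes from private circuits \citep{ishai03}, and bipartite repulsion as a source of competing phases from \citet{sly10}. Rank hiding in the exponent and orthogonal subspaces in paired groups are standard in cryptography \citep{boneh08,okamoto09}. The new step is to cancel an edge against a normalizing constant that stays hidden \emph{given samples}, while keeping the Fisher information nondegenerate.

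Section~\ref{sec:model} defines the models and a class on which maximum likelihood succeeds. Section~\ref{sec:construction} constructs the hard instances, Section~\ref{sec:theory} states the main results, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in the Appendix.

\section{Bounded Discrete Graphical Models and Their Information}
\label{sec:model}

\subsection{Notation}
We fix an integer $R\ge1$ and a function $\psi:\{0,\ldots,R\}\to\mathbb R$. Positive constants $c,C$ depend only on $(R,\psi)$ and may change between occurrences. We write $[m]=\{1,\ldots,m\}$, and $\clip_K$ for the projection of $\mathbb R$ onto $[-K,K]$. Two sequences of distributions are \emph{indistinguishable} if, for every family of polynomial-size randomized circuits, the difference of the acceptance probabilities decays faster than every inverse polynomial. A \emph{solution} of a Boolean circuit is an input that it accepts.

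\subsection{The Model and Its Interior Mass}
A BDGM on $\{0,\ldots,R\}^p$ with parameter $\omega=(\alpha,\theta)$ is
\begin{equation}\label{eq:model}
q(x)=\exp\Big\{\sum_j\alpha_jx_j+\sum_{j<k}\theta_{jk}x_jx_k-\sum_j\psi(x_j)-A(\omega)\Big\}.
\end{equation}
Its edges are the pairs with $\theta_{jk}=\theta_{kj}\ne0$. The choices $\psi(u)=\log u!$ and $\psi=0$ give the bounded Poisson and geometric models, and $R=1$ gives the Ising model. Put
\[
\Lambda(h)=\log\sum_{u=0}^Re^{hu-\psi(u)},\qquad \nu_h(u)=e^{hu-\psi(u)-\Lambda(h)}.
\]
Given the other coordinates, $x_j$ has law $\nu_{h_j(x)}$, where $h_j(x)=\alpha_j+\sum_{k\ne j}\theta_{jk}x_k$.

For $R\ge2$, the \emph{interior mass} of node $j$ is $\PP(0<x_j<R)$, which can be read from a histogram. It equals $\EE\,\iota(h_j(x))$, where $\iota(h)=\nu_h(\{1,\ldots,R-1\})$. It is therefore at most
\[
\iota^*=\max_{h\in\mathbb R}\iota(h).
\]
The geometric model has $\iota^*=(R-1)/(R+1)$, and the Poisson model with $R=5$ has $\iota^*\approx0.845$. Subtracting an affine function from $\psi$ only shifts the intercepts. We may thus assume that $\psi(0)=0$ and, if $R\ge2$, that $\iota(0)=\iota^*$. Then $\Lambda$ is an increasing diffeomorphism of $\mathbb R$ onto $(0,\infty)$.

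\subsection{Well-Posed Models}
As in \citet{meng26}, we center the variables before measuring curvature. Let $\tilde x_j=x_j-\EE x_j$, and let $\tilde T$ list all $\tilde x_j$ and all $\tilde x_j\tilde x_k$ with $j<k$. The matrix $\cI(q)=\Cov(\tilde T)$ is the Fisher information for the centered intercepts and all $\binom p2$ interactions.

\begin{definition}
For $s\ge1$, the class $\cW(p,s)$ consists of the models \eqref{eq:model} with
\[
\|\omega\|_0\le s,\qquad\|\omega\|_\infty\le s,\qquad \min_{\theta_{jk}\ne0}|\theta_{jk}|\ge s^{-1},\qquad s^{-1}I\preceq\cI(q)\preceq sI.
\]
\end{definition}

\begin{proposition}[Maximum likelihood]\label{prop:mle}
Take $n\ge Cs^6\log p$ independent observations from $q\in\cW(p,s)$. With probability at least $1-2p^{-2}$, the likelihood has a maximizer over $\{\|\omega\|_0\le s\}$, and every maximizer satisfies $\|\hat\omega-\omega\|_1<1/(2s)$. In particular, thresholding at $1/(2s)$ recovers the graph.
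\end{proposition}

Any superpolynomial obstacle to learning $\cW(p,s)$ is therefore computational.

\section{Hiding a Graph in Normalizing Constants}
\label{sec:construction}

\subsection{Sets of Hidden Size}

\begin{example}
Give weight $e^{\theta y_1y_2}$ to each triple $(y_1,y_2,u)$ with $y_1,y_2\in\{0,1\}$ and $u\in\mathcal S_{y_1y_2}$, where $\mathcal S_0,\mathcal S_1$ are finite sets. The marginal log odds ratio of $(y_1,y_2)$ is $\theta+\log(|\mathcal S_1|/|\mathcal S_0|)$. If $\theta=\log(|\mathcal S_0|/|\mathcal S_1|)$, then $y_1$ and $y_2$ are independent fair bits. To find $\theta$, one must compare the sizes of the two sets.
\end{example}

An estimator sees random elements of both sets. We therefore need sets whose size is hard to approximate given a membership test and random elements. These exist under the symmetric external Diffie--Hellman (SXDH) assumption, which is standard in pairing-based cryptography \citep[see][]{groth08}.

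\begin{assumption}[SXDH]\label{assump}
There is a polynomial-time randomized algorithm that, given $m$ in unary, describes groups $\GG_1,\GG_2,\GG_T$ of prime order $Q\in(2^m,2^{m+1})$, generators $\mathsf g_i$ of $\GG_i$, and a nondegenerate bilinear map $\pi:\GG_1\times\GG_2\to\GG_T$. Elements have unique encodings, and membership, the group operations and $\pi$ are computable in polynomial time. For $i=1,2$ and independent uniform $r_1,r_2,r_3\in\mathbb F_Q$, the triples $(\mathsf g_i^{r_1},\mathsf g_i^{r_2},\mathsf g_i^{r_1r_2})$ and $(\mathsf g_i^{r_1},\mathsf g_i^{r_2},\mathsf g_i^{r_3})$, each accompanied by the description, are indistinguishable.
\end{assumption}

Let $\cE$ be a family of subsets of $[m]$ of size one or two, and let $b\in\{0,1\}^{\cE}$.

\begin{lemma}\label{lem:hidden}
Under Assumption~\ref{assump}, one can associate with every $b$ a random tuple consisting of an integer $Q_0\ge1$, a rational $\rho\in(2,8)$ and circuits $(\phi_e)_{e\in\cE}$ of size $\poly(m)$, with the following properties.
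\begin{enumerate}
\item[(a)] The circuit $\phi_e$ has exactly $Q_0\rho^{b_e}$ solutions.
\item[(b)] Let the \emph{view} of $b$ be the tuple together with $n$ independent uniform solutions of each $\phi_e$. For every $n=\poly(m)$, the views of any two vectors $b,b'$ are indistinguishable.
\end{enumerate}
\end{lemma}

\subsection{Pairwise Encoding of Constraints}
Enforcing the gates of a circuit by large quadratic penalties would make those penalties almost surely constant, and the Fisher information nearly singular. We use many bounded interactions instead.

\begin{lemma}\label{lem:gadget}
Let $\emptyset\ne\cV\subseteq\{0,R\}^r$, and let $t_\xi\ge2$ for $\xi\in\cV$. There are $\gamma\ge1$ and real numbers $(a_\xi)_{\xi\in\cV}$ such that
\[
F(x)=\sum_{\xi\in\cV}\Lambda\big(a_\xi-\gamma\|x-\xi\|_1\big)
\]
satisfies $F(\xi)=t_\xi$ on $\cV$, and $0\le F\le1$ on $\{0,\ldots,R\}^r\setminus\cV$.
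\end{lemma}

Since $\xi$ is a corner, $\|x-\xi\|_1$ is affine on $\{0,\ldots,R\}^r$. For each $\xi\in\cV$ we may therefore add an \emph{auxiliary} node $x_\xi$, with the term $x_\xi(a_\xi-\gamma\|x-\xi\|_1)$ in the exponent of \eqref{eq:model}. Summing over these nodes multiplies the weight of $x$ by $e^{F(x)}$. We call this set of nodes a \emph{gadget}.

\subsection{The Hard Models}
Fix a tuple from Lemma~\ref{lem:hidden}. Form a circuit of AND and NOT gates with inputs $y\in\{0,1\}^m$ and $(u_e)_{e\in\cE}$. Writing $y_e=\prod_{i\in e}y_i$, it accepts if and only if, for every $e$,
\begin{equation}\label{eq:circuit}
\text{$y_e=0$ and $u_e$ solves $\phi_e$,}\qquad\text{or}\qquad\text{$y_e=1$ and $u_e\in\{0,\ldots,Q_0-1\}$.}
\end{equation}
In the second case $u_e$ is read as a binary integer. The inputs and the gate outputs are called wires. We build a BDGM $q_b$ in four steps.

\begin{enumerate}
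\item \emph{Core nodes.} The wire $y_i$ receives a block consisting of the single node $i$. Every other wire receives a block of five nodes. A block with entries in $\{0,R\}$ encodes the parity of its number of $R$'s. Let $D$ be the total number of these \emph{core} nodes.
\item \emph{Constraints.} There is a constraint for each block, saying that its entries lie in $\{0,R\}$; one for each gate, saying that its blocks encode consistent bits; and one saying that the output block encodes $1$. Each is a nonempty set $\cV\subseteq\{0,R\}^r$ with $r\le15$. For each constraint, attach $D^2$ copies of its gadget with all $t_\xi=2$.
\item \emph{Balancing.} To each core node attach one gadget with $\cV=\{0,R\}$ and $t_R-t_0=\psi(R)$.
\item \emph{Planting.} Add $(\log\rho)\sum_{e\in\cE}b_e\prod_{i\in e}(x_i/R)$ to the exponent.
\end{enumerate}

The model has $N$ nodes, where $m\le D\le N\le CD^3=\poly(m)$, and all of them are observed. Only finitely many gadgets can occur. Hence the parameters created in Steps 2 and 3 belong to a finite set that depends only on $(R,\psi)$. They are intercepts of auxiliary nodes, and interactions between an auxiliary node and a core node.

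By a \emph{quadratic} we mean a multilinear polynomial $f(x)$ of degree at most two, and $[f]$ denotes its largest absolute coefficient. A distribution $q$ is \emph{$\Gamma$-nondegenerate} if $[f]\le\Gamma\|f\|_{L^2(q)}$ for every quadratic $f$.

\begin{proposition}\label{prop:base}
The following hold for large $m$.
\begin{enumerate}
\item[(a)] A randomized circuit of size $\poly(m)$ that receives $Q_0$, the circuits $\phi_e$ and one uniform solution of each, but not $b$, can sample from $q_b$ with total variation error at most $2^{-m}$.
\item[(b)] The model $q_b$ is $CN^4$-nondegenerate.
\end{enumerate}
\end{proposition}

\section{Computational Limits of Graph Recovery}
\label{sec:theory}

In Theorems~\ref{thm:main} and~\ref{thm:hard}, a random model is drawn once, and the observations are then drawn independently from it.

\begin{theorem}[Any graph can be hidden]\label{thm:main}
Suppose Assumption~\ref{assump} holds, and let $R\ge1$ and $\varepsilon\in(0,1)$. There are $\kappa>0$ and $C_0=C_0(R,\psi)$ with the following property. For all large $p$, with $m=\lfloor p^\kappa\rfloor$, each graph $H$ on $[m]$ has a random BDGM $q^H$ on $p$ nodes such that:
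\begin{enumerate}
\item[(a)] Every realization of $q^H$ lies in $\cW(p,p^\varepsilon)$ and induces the subgraph $H$ on $[m]$. All its parameters lie in $[-C_0,C_0]$, and its nonzero interactions have absolute value at least $1/C_0$.
\item[(b)] For every $n=\poly(p)$ and any two sequences of graphs $H,H'$, a sample of size $n$ from $q^H$ is indistinguishable from a sample of size $n$ from $q^{H'}$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:mle}, maximum likelihood recovers $H$ and the rest of the graph from $Cp^{6\varepsilon}\log p$ observations, without any knowledge of the construction. An efficient procedure cannot even decide whether $H$ is empty or complete. The proof is in Appendix~\ref{app:main}.

\begin{corollary}\label{cor:tasks}
Under Assumption~\ref{assump}, no algorithm with running time $\poly(p)$ performs any of the following tasks with probability $2/3$ on every model of $\cW(p,p^\varepsilon)$ with parameters in $[-C_0,C_0]$:
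\begin{enumerate}
\item[(i)] deciding whether $\{1,2\}$ is an edge;
\item[(ii)] estimating $\theta_{12}$ with error at most $1/(3C_0)$;
\item[(iii)] returning the parameters of a model \eqref{eq:model} within total variation distance $p^{-\varepsilon}$ of the truth.
\end{enumerate}
\end{corollary}

\citet{daskalakis25} ask whether Ising models can be learned properly in total variation in polynomial time. With $R=1$, part (iii) shows that this is impossible for general models with external fields.

The hard core nodes almost never leave $\{0,R\}$. The next result shows that some boundary concentration is necessary. For $W\ge1$, let $(\hat\alpha_j,\hat\theta_j)$ minimize the nodewise pseudo-likelihood loss
\begin{equation}\label{eq:pl}
\frac1n\sum_{i=1}^n\Big\{\Lambda\big(\hat h_j(x^{(i)})\big)-x^{(i)}_j\hat h_j(x^{(i)})\Big\},\qquad \hat h_j(x)=\hat\alpha_j+\sum_{k\ne j}\hat\theta_{jk}x_k,
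\end{equation}
over $|\hat\alpha_j|+\|\hat\theta_j\|_1\le W$, up to an additive error $W/\sqrt n$. Projected gradient descent solves this convex program in polynomial time.

\begin{theorem}[Above the threshold]\label{thm:easy}
Let $R\ge2$ and $\delta>0$. Suppose that every node has interior mass at least $\iota^*/2+\delta$ and satisfies $|\alpha_j|+\sum_{k}|\theta_{jk}|\le W$. With probability at least $1-1/p$,
\[
\max_{j\ne k}\big|\clip_1(\hat\theta_{jk})-\clip_1(\theta_{jk})\big|^2\le\frac{CW}{\delta^3}\sqrt{\frac{\log p}{n}}.
\]
\end{theorem}

No eigenvalue or irrepresentable condition is needed, and the width enters polynomially. The proof in Appendix~\ref{app:easy} adapts the analysis of \citet{gaitonde24}, who require each local field of an Ising model to be bounded with probability $3/4$. For counts, the interior mass certifies a bound of this kind. The factor one half comes from a union bound over two nodes. Our last theorem shows that no efficient method improves it.

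\begin{theorem}[Below the threshold]\label{thm:hard}
Suppose Assumption~\ref{assump} holds, and let $R\ge2$, $\tau<\iota^*/2$ and $\varepsilon\in(0,1)$. There are $\kappa>0$ and $c_0=c_0(R,\psi)>0$ with the following property. For all large $p$, with $m=\lfloor p^\kappa\rfloor$, each set $H\subseteq[m]$ has a random BDGM $q^H$ on $p$ nodes such that:
\begin{enumerate}
\item[(a)] Every realization lies in $\cW(p,p^\varepsilon)$, satisfies $\Cov(x)\succeq c_0I$, and has interior mass at least $\tau$ at every node. For $i\in[m]$, $\theta_{i,m+1}\ge c_0$ if $i\in H$, and $\theta_{i,m+1}=0$ otherwise.
\item[(b)] Samples of any polynomial size from $q^H$ and $q^{H'}$ are indistinguishable, for any two sequences $H,H'$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hard}. A constant lower bound on $\Cov(x)$, as assumed by \citet{meng26}, thus does not ensure efficient estimation. This does not conflict with their results, which also impose conditions on the score matching loss. Taking $W=s^2$ in Theorem~\ref{thm:easy} and thresholding at $1/(2s)$ gives the following dichotomy.

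\begin{corollary}[Sharp threshold]
Let $R\ge2$ and $s=p^\varepsilon$ with $\varepsilon\in(0,1)$. Consider the models in $\cW(p,s)$ whose nodes all have interior mass at least a constant $\tau$. For every $\tau$, their graph is determined by $O(s^6\log p)$ observations. If $\tau>\iota^*/2$, it can be recovered in polynomial time from $O(s^8\log p)$ observations. If $\tau<\iota^*/2$ and Assumption~\ref{assump} holds, it cannot be recovered in time $\poly(p)$.
\end{corollary}

\begin{remark}
Suppose that, for some $a\in(0,1)$, circuits of size $2^{m^a}$ have advantage at most $2^{-m^a}$ in Assumption~\ref{assump}. Our reductions have size $\poly(p)$ and statistical error $\poly(p)2^{-m}$, so they remain valid with $m=\lceil(\log p)^{2/a}\rceil$. Both hardness theorems then hold with $s=(\log p)^{O(1)}$, where maximum likelihood needs only polylogarithmically many observations.
\end{remark}

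\section{Conclusions}
\label{sec:conclusion}
Avoiding the normalizing constant can cost more than any polynomial factor, even for sparse pairwise models with well-conditioned Fisher information. For bounded counts, the univariate margins give an exact worst-case threshold for this cost.

The hardness results are conditional. Some assumption is unavoidable, since the likelihood can be approximately maximized in polynomial time if $\mathrm P=\mathrm{NP}$ \citep{stockmeyer83}. Assumption~\ref{assump} is used only through Lemma~\ref{lem:hidden}. It fails against quantum computers, so a lattice-based proof of that lemma would be of interest. The instances are engineered, and we do not claim that the failures observed by \citet{meng26} are computational. The critical case $\tau=\iota^*/2$ remains open, as does hardness when the Fisher information has a bounded condition number.

\appendix

\section{Preliminary Results in Sections~\ref{sec:model} and~\ref{sec:construction}}

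\subsection{Proof of Proposition~\ref{prop:mle}}
Let $T$ list the uncentered statistics $x_j$ and $x_jx_k$, and let $\|\Delta\|_0\le2s$. Up to a constant, $\langle\Delta,T\rangle=\langle\tilde\Delta,\tilde T\rangle$, where $\tilde\Delta_{jk}=\Delta_{jk}$ and $\tilde\Delta_j=\Delta_j+\sum_k\Delta_{jk}\EE x_k$. We have $\|\tilde\Delta\|_0\le6s$ and $\|\Delta\|_1\le(1+2R)\|\tilde\Delta\|_1$. Hence
\[
\Var_\omega\langle\Delta,T\rangle\ge s^{-1}\|\tilde\Delta\|_2^2\ge cs^{-2}\|\Delta\|_1^2.
\]
Consider the convex function
\[
\mathcal D(\Delta)=A(\omega+\Delta)-A(\omega)-\langle\Delta,\EE T\rangle=\int_0^1(1-t)\Var_{\omega+t\Delta}\langle\Delta,T\rangle\,dt.
\]
If $\|\Delta\|_1\le1$, the model with parameter $\omega+t\Delta$ is pointwise at least $e^{-2R^2}q$, so its variances are at least $e^{-2R^2}$ times those of $q$. For larger $\Delta$, convexity gives $\mathcal D(\Delta)\ge\|\Delta\|_1\mathcal D(\Delta/\|\Delta\|_1)$. Thus $\mathcal D(\Delta)\ge cs^{-2}\|\Delta\|_1\min\{1,\|\Delta\|_1\}$.

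By Hoeffding's inequality, the sample mean $\bar T$ satisfies $\|\bar T-\EE T\|_\infty\le R^2\sqrt{2\log p/n}$ with probability at least $1-2p^{-2}$. If a feasible point $\omega+\Delta$ has likelihood at least that of $\omega$, then $\mathcal D(\Delta)\le\langle\Delta,\bar T-\EE T\rangle$. For $n$ as in the statement, this gives
\[
\min\{1,\|\Delta\|_1\}\le Cs^2\sqrt{\log p/n}<1/(2s).
\]
Such points form a nonempty compact set, so the maximum is attained. \qed

\subsection{Proof of Lemma~\ref{lem:hidden}}
For $v\in\mathbb F_Q^3$, write $\mathsf g_i^v\in\GG_i^3$ for the coordinatewise power.

\emph{Step 1: a line looks like a plane.} Let $v_1,v_2$ be a known basis of a plane $\Pi\subset\mathbb F_Q^3$. From a triple $(\mathsf g_i^{r_1},\mathsf g_i^{r_2},\mathsf g_i^{r_3})$ one can compute any polynomial number of elements $\mathsf g_i^v$ with
\[
v=t(v_1+r_1v_2)+t'(r_2v_1+r_3v_2),
\]
using fresh uniform $t,t'$ each time. If $r_3=r_1r_2$, the vectors $v$ are independent and uniform on the line spanned by $v_1+r_1v_2$. The law of this line is within $1/Q$ in total variation of that of a uniform line in $\Pi$. If $r_3$ is uniform, then with probability $1-1/Q$ the vectors are independent and uniform on $\Pi$. By Assumption~\ref{assump}, samples from a uniform line in $\Pi$ and samples from $\Pi$ are indistinguishable in the exponent of $\mathsf g_i$, even given $\Pi$.

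\emph{Step 2: sizes $Q$ and $Q^2$.} An \emph{instance of dimension} $d\in\{1,2\}$ is generated as follows. Choose a uniform $d$-dimensional subspace $K\subset\mathbb F_Q^3$ and a uniform pair $(a_1,a_2)$ spanning $K^\perp$. Publish $\mathsf g_2^{a_1},\mathsf g_2^{a_2}$. The associated circuit accepts $w$ if $w\in\GG_1^3$ and
\[
\prod_{l=1}^3\pi\big(w_l,\mathsf g_2^{a_{il}}\big)=1\qquad\text{for }i=1,2.
\]
Its solutions are the $Q^d$ elements $\mathsf g_1^v$ with $v\in K$. Drawing $a_1,a_2$ independently from $K^\perp$ changes the law of the instance by $O(1/Q)$, so we may do this when comparing views.

Introduce an intermediate experiment. Choose a uniform pair $(L_1,L_2)$ of mutually orthogonal lines, draw the exponents of the sampled solutions from $L_1$, and draw $a_1,a_2$ from $L_2$. Each line is marginally uniform, and given one of them, the other is a uniform line in its orthogonal plane. Replacing $L_2$ by $L_1^\perp$ gives the view for $d=1$. Replacing $L_1$ by $L_2^\perp$ gives the view for $d=2$. By Step 1, applied in $\GG_2$ and in $\GG_1$ respectively, both views are indistinguishable from the intermediate experiment.

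\emph{Step 3: a bounded ratio.} Run the group generator independently with parameters $m$ and $m+2$, obtaining orders $Q$ and $Q'$. Put $Q_0=Q^2Q'$ and $\rho=Q'/Q\in(2,8)$. For each $e$, independently generate an instance of dimension $2-b_e$ in the first groups and one of dimension $1+b_e$ in the second. Let $\phi_e$ be the conjunction of the two circuits on disjoint inputs. It has $Q^{2-b_e}(Q')^{1+b_e}=Q_0\rho^{b_e}$ solutions, which proves (a).

To pass from $b$ to $b'$, change the dimensions of the at most $2m^2$ instances one at a time. At each change, the other instances and their solutions can be generated efficiently from the group descriptions. Step 2 applies to each change, and (b) follows. \qed

\subsection{Proof of Lemma~\ref{lem:gadget}}
Put $z=e^{-\gamma}$. For an integer $d\ge0$,
\[
\Lambda(a-\gamma d)=\log\Big(1+\sum_{u=1}^Re^{au-\psi(u)}z^{du}\Big).
\]
The right side is smooth in $(a,z)$ near $z=0$. At $z=0$ it equals $\Lambda(a)$ if $d=0$, and zero otherwise. So at $z=0$ the equations $F(\xi)=t_\xi$ are solved by $a_\xi=\Lambda^{-1}(t_\xi)$. Their Jacobian in $(a_\xi)$ is diagonal with positive entries, and $F=0$ off $\cV$. The implicit function theorem gives a solution for all small $z>0$, depending continuously on $z$. For small enough $z$ we have $\gamma\ge1$ and $F\le1$ off $\cV$. \qed

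\subsection{Proof of Proposition~\ref{prop:base}}
Let $F_0$ be the function of the balancing gadget, and $F_\cV$ that of a constraint $\cV$. After the auxiliary nodes are summed out, a core configuration has log weight
\[
\sum_j\{F_0(x_j)-\psi(x_j)\}+(\log\rho)\sum_eb_e\prod_{i\in e}\frac{x_i}R+D^2\sum_{\cV}F_\cV(x).
\]
Call it \emph{valid} if it satisfies every constraint. The first and third terms are constant over valid configurations. At an invalid configuration, the third term is smaller by at least $D^2$. The first two terms are always at most $CD$ in absolute value, since $|\cE|\le D$. The invalid configurations therefore have total probability at most $(R+1)^De^{CD-D^2}\le e^{-D^2/2}$.

Let $\bar q$ be $q_b$ conditioned on validity. Every solution of \eqref{eq:circuit} is encoded by the same number of valid configurations. Thus the probability of $y$ under $\bar q$ is proportional to
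\[
\prod_{e\in\cE}Q_0\rho^{b_e(1-y_e)}\cdot\rho^{b_ey_e}=\prod_{e\in\cE}Q_0\rho^{b_e},
\]
which does not depend on $y$. Consequently $\bar q$ is generated as follows.
\begin{enumerate}
\item Draw $y$ uniformly from $\{0,1\}^m$.
\item Independently for each $e$, let $u_e$ be a uniform solution of $\phi_e$ if $y_e=0$, and a uniform element of $\{0,\ldots,Q_0-1\}$ otherwise.
\item Evaluate all wires, and draw the blocks independently and uniformly subject to their parities.
\item Draw the auxiliary nodes independently from their conditional laws $\nu_h$.
\end{enumerate}
None of these steps uses $b$. The fields $h$ in the last step belong to a fixed finite set, so the corresponding probabilities can be stored in the circuit to $\poly(m)$ bits. This proves (a).

For (b), since $q_b\ge\bar q/2$, it suffices to treat $\bar q$. Given the wire values, any at most four nodes from the five-node blocks are independent and uniform on $\{0,R\}$. As $y$ is uniform, the core nodes are four-wise independent and uniform. Hence the multilinear monomials of degree at most two in the core signs $1-2x_j/R$ are orthonormal.

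Let $f$ be a quadratic with $\|f\|=1$ in $L^2(\bar q)$. Write
\[
f=f_0+\sum_af_ax_a+\sum_{a<a'}f_{aa'}x_ax_{a'},
\]
where $a,a'$ range over auxiliary nodes, $f_0$ is a quadratic in the core, each $f_a$ is affine in the core, and the $f_{aa'}=f_{a'a}$ are numbers. Given the core, the $x_a$ are independent, with means $\mu_a\in[0,R]$ and variances $v_a\ge c$. Expanding around these means gives
\[
1=\EE\Big(f_0+\sum_af_a\mu_a+\sum_{a<a'}f_{aa'}\mu_a\mu_{a'}\Big)^2+\sum_a\EE\Big[v_a\Big(f_a+\sum_{a'\ne a}f_{aa'}\mu_{a'}\Big)^2\Big]+\sum_{a<a'}f_{aa'}^2\EE[v_av_{a'}].
\]
Reading the terms from right to left, we obtain $|f_{aa'}|\le C$, then $\|f_a\|\le CN$, and then $\|f_0\|\le CN^2$. By orthonormality, the coefficients of $f_0$ and of each $f_a$ in the sign basis are at most $CN^2$ in absolute value. Converting to the variables $x_j$ gives $[f]\le CN^4$. \qed

\section{Proof of Theorem~\ref{thm:main}}
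\label{app:main}

\subsection{Outline of the Proof}
We plant $H$ in the model $q_b$ and add isolated nodes. Nondegeneracy controls the Fisher information. The sampler of Proposition~\ref{prop:base} turns any distinguisher for the models into one for the views of Lemma~\ref{lem:hidden}.

\subsection{Detailed Proof}

\begin{lemma}\label{lem:pad}
Take a $\Gamma$-nondegenerate BDGM on $N$ nodes, and add any number of isolated nodes with law $\nu_0$. The Fisher information of the resulting model has all its eigenvalues in $[cN^{-6}\Gamma^{-2},CN^2]$.
\end{lemma}

\begin{proof}
For a quadratic $f$ in the original nodes, let $\|f\|_*$ be the Euclidean norm of its coefficients in the variables $\tilde x_j$, including the constant term. A change of variables and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:norms}
\|f\|_*\le CN^3[f]\le CN^3\Gamma\|f\|_{L^2},\qquad\|f\|_{L^2}\le CN\|f\|_*.
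\end{equation}
In the enlarged model, write $\langle v,\tilde T\rangle=f_0+\sum_lf_l\tilde x_l+\sum_{l<l'}v_{ll'}\tilde x_l\tilde x_{l'}$. Here $l,l'$ range over the new nodes, and $f_0,f_l$ depend on the original ones. With $\sigma^2=\Lambda''(0)$, independence gives
\[
\Var\langle v,\tilde T\rangle=\Var f_0+\sigma^2\sum_l\EE f_l^2+\sigma^4\sum_{l<l'}v_{ll'}^2,
\]
while $\|v\|_2^2=\|f_0\|_*^2+\sum_l\|f_l\|_*^2+\sum_{l<l'}v_{ll'}^2$. For the lower bound, apply \eqref{eq:norms} to each $f_l$ and to $f_0-\EE f_0$, whose $\|\cdot\|_*$ norm is at least that of $f_0$. For the upper bound, apply it to each $f_l$ and to $f_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cE$ consist of all pairs in $[m]$, and let $b$ be the indicator of the edges of $H$. Draw the tuple of Lemma~\ref{lem:hidden}, form $q_b$, and add $p-N$ isolated nodes with intercept zero. This is $q^H$.

For $i,j\in[m]$ we have $\theta_{ij}=b_{\{i,j\}}R^{-2}\log\rho$, with $2<\rho<8$. All other parameters belong to a fixed finite set. This gives the induced subgraph and the bounds involving $C_0$. At most $N^2$ parameters are nonzero. By Proposition~\ref{prop:base}(b) and Lemma~\ref{lem:pad}, the eigenvalues of $\cI(q^H)$ lie in $[cN^{-14},CN^2]$. Since $m\le N\le\poly(m)$, we can choose $\kappa$ so that
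\begin{equation}\label{eq:kappa}
N^{17}\le p^\varepsilon
\end{equation}
for large $p$. Then $q^H\in\cW(p,p^\varepsilon)$, which proves (a).

By Proposition~\ref{prop:base}(a), a single circuit of size $\poly(p)=\poly(m)$, independent of $H$, maps the view of $b$ to a sample of size $n$ from $q^H$. Its total variation error, including that from sampling the isolated nodes, is $O(n2^{-m})$. Part (b) follows from Lemma~\ref{lem:hidden}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tasks}]
An algorithm for (i) or (ii) distinguishes the empty from the complete graph $H$ with advantage $1/3$, contradicting Theorem~\ref{thm:main}. It remains to show that, on $q=q^H$, task (iii) solves task (ii).

Suppose a model $\hat q$ has $|\hat\theta_{12}-\theta_{12}|>1/(3C_0)$. Fix the isolated nodes. Then $f=\log(\hat q/q)$ is a quadratic in the other $N$ nodes, with $[f]>1/(3C_0)$. For $\Gamma=CN^4$ we have $\EE f^2\ge[f]^2/\Gamma^2$, while $|f|\le CN^2[f]$ pointwise. Therefore $|f|\ge[f]/(2\Gamma)$ with probability at least $cN^{-4}\Gamma^{-2}$. On this event, $|e^f-1|\ge c/\Gamma$. Averaging over the isolated nodes, the total variation distance is $\frac12\EE|e^f-1|\ge cN^{-16}$. By \eqref{eq:kappa}, this exceeds $p^{-\varepsilon}$ for large $p$.
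\end{proof}

\section{Proof of Theorem~\ref{thm:easy}}
\label{app:easy}

\subsection{Outline of the Proof}
Interior mass above $\iota^*/2$ forces each local field to be bounded more than half of the time. Any two fields are then bounded together with positive probability. At such a configuration, changing $x_k$ by one reveals $\theta_{jk}$ in the conditional law of $x_j$.

\subsection{Detailed Proof}
\emph{Step 1: excess risk.} Let $d(h,h')=\int_h^{h'}(h'-t)\Lambda''(t)\,dt$. The population excess risk of \eqref{eq:pl} is
\[
\mathcal R_j=\sum_xq(x)\,d\big(h_j(x),\hat h_j(x)\big).
\]
The loss $\Lambda(h)-\Lambda(0)-x_jh$ vanishes at $h=0$ and is $R$-Lipschitz in $h$. The admissible affine functions are bounded by $RW$ and have Rademacher complexity at most $RW\sqrt{2\log(2p)/n}$. Symmetrization, contraction and the bounded differences inequality \citep{bartlett02} bound the uniform deviation of the empirical loss by $CW\sqrt{\log p/n}$, with probability at least $1-p^{-2}$. Hence, with probability at least $1-1/p$,
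\begin{equation}\label{eq:risk}
\max_j\mathcal R_j\le CW\sqrt{\log p/n}.
\end{equation}

\emph{Step 2: two bounded fields.} The formula for $\nu_h$ gives $\iota(h)\le Ce^{-|h|}$ and $\Lambda''(h)\ge ce^{-|h|}$. Choose $K=\log(C/\delta)>0$ so that $\iota(h)\le\delta/2$ for $|h|>K$. Then
\[
\iota^*/2+\delta\le\EE\,\iota(h_j)\le\iota^*\PP(|h_j|\le K)+\delta/2,
\]
so $\PP(|h_j|\le K)\ge(1+\delta)/2$. For $j\ne k$, the event $\mathcal G=\{|h_j|\le K,\ |h_k|\le K\}$ has probability at least $\delta$.

\emph{Step 3: a pointwise bound.} Write $\chi=\clip_{K+2}$. Since $\Lambda''\ge c\delta$ on $[-K-2,K+2]$, we have $d(h,h')\ge c\delta\,|\chi(h)-\chi(h')|^2$ for all $h,h'$. For $|h|\le K$ and arbitrary $\hat h,t,\hat t$, we claim that
\begin{equation}\label{eq:clip}
|\clip_1(t)-\clip_1(\hat t)|\le|\chi(h)-\chi(\hat h)|+|\chi(h+t)-\chi(\hat h+\hat t)|.
\end{equation}
This is immediate if the first term on the right is at least $2$. Otherwise $|\hat h|<K+2$, and that term equals $|h-\hat h|$. As $\chi$ is $1$-Lipschitz, the right side is then at least $|\chi(h+t)-\chi(h+\hat t)|$. This dominates the left side because $[h-1,h+1]\subset[-K-2,K+2]$.

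For $x\in\mathcal G$, obtain $x'$ by raising $x_k$ by one if $x_k<R$, and by lowering it by one otherwise. Apply \eqref{eq:clip} with $h=h_j(x)$, $\hat h=\hat h_j(x)$ and $(t,\hat t)=\pm(\theta_{jk},\hat\theta_{jk})$. This gives
\[
d\big(h_j(x),\hat h_j(x)\big)+d\big(h_j(x'),\hat h_j(x')\big)\ge c\delta\,|\clip_1(\theta_{jk})-\clip_1(\hat\theta_{jk})|^2.
\]
Since $|h_k(x)|\le K$, we have $q(x')\ge c\delta q(x)$. Each $x'$ has at most two preimages. Multiplying by $q(x)$ and summing over $\mathcal G$ yields
\[
C\delta^{-1}\mathcal R_j\ge c\delta^2|\clip_1(\theta_{jk})-\clip_1(\hat\theta_{jk})|^2.
\]
Together with \eqref{eq:risk}, this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

\subsection{Outline of the Proof}
We build a bipartite model with three phases. In each of the first two, one side vanishes and the other side is independent with law $\nu_0$. These phases have probability almost one half each. They supply the interior mass, and their conditional laws do not involve the edges. The third phase has small constant probability and contains a copy of $q_b$. Its hidden intercepts become interactions with a switch node.

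\subsection{Detailed Proof}
Fix $\eta\in(0,1/4)$ with $(1-\eta)\iota^*/2>\tau$. All statements below are for sufficiently large $m$.

\emph{Step 1: construction.} Let $\cE$ consist of the singletons of $[m]$, and let $b$ be the indicator of $H$. The model $q_b$ is now bipartite, with auxiliary nodes $V_1$ and core nodes $V_2$; put $V=V_1\cup V_2$. Apart from $\psi$ and the normalizing constant, its exponent is $\ell_1+\ell_2+\Theta$. Here $\ell_i$ is linear in $x_{V_i}$, $\Theta$ is bilinear in $(x_{V_1},x_{V_2})$, and
\[
\ell_2=R^{-1}(\log\rho)\sum_{i\in H}x_i,\qquad|\ell_1|+|\ell_2|+|\Theta|\le CN^2.
\]
Let $g=N^4$ and $L=2R\log g$. For $i=1,2$, add a switch node $t_i$ and a set $B_i$ of further nodes, so that the side $U_i=V_i\cup B_i\cup\{t_i\}$ has $g$ nodes. Give $t_1$ the label $m+1$. Put $B=B_1\cup B_2$ and
\[
z_i=x_{t_i}/R,\qquad X_i=\sum_{j\in V_i}x_j,\qquad Y_i=\sum_{j\in B_i}x_j,\qquad r_i=X_i/N+Lz_i.
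\]
Let $q$ be the BDGM that gives $x$ the weight $\exp\{E(x)-\sum_j\psi(x_j)\}$, where
\[
E=z_2\ell_1+z_1\ell_2+\Theta+Jz_1z_2-Y_1Y_2-Y_1r_2-Y_2r_1
\]
and $J$ is chosen below. All intercepts vanish, and every edge joins $U_1$ to $U_2$. For $i\in[m]$ we have $\theta_{i,m+1}=b_{\{i\}}R^{-2}\log\rho$, as required.

\emph{Step 2: three phases.} Define
\[
A_1=\{x_{U_2}=0\},\qquad A_2=\{x_{U_1}=0\},\qquad A_3=\{z_1=z_2=1\},\qquad\zeta=\Lambda(0)>0.
\]
For $i=1,2$, $E$ vanishes on $A_i$. So $A_i$ has weight $e^{\zeta g}$, and given $A_i$ the nodes of $U_i$ are independent with law $\nu_0$. The sets $A_1$ and $A_2$ share one point, of weight $1$, and neither meets $A_3$.

If $z_1z_2>0$, then $r_1,r_2\ge2\log g$. Since $\Lambda(-r)\le Ce^{-r}$ for $r\ge0$, in this case
\begin{equation}\label{eq:bank}
1\le\sum_{x_B}\exp\Big\{-Y_1Y_2-Y_1r_2-Y_2r_1-\sum_{j\in B}\psi(x_j)\Big\}\le e^{2g\Lambda(-2\log g)}\le2.
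\end{equation}
Choose $J$ so that $A_3$ has weight $\frac{2\eta}{1-\eta}e^{\zeta g}$. By \eqref{eq:bank}, $|J-\zeta g|\le CN^2$.

We now bound the weight outside $A_1\cup A_2\cup A_3$. Summing over $x_V$ and the switches, with the first three terms of $E$ included, contributes a factor of at most $e^{CN^2}$. The remaining factor is bounded in three cases.
\begin{itemize}
\item Suppose $0<z_1z_2<1$. Then $z_1z_2\le1-1/R$, and by \eqref{eq:bank} the factor is at most $2e^{(1-1/R)J}$.
\item Suppose $z_1z_2=0$ and $Y_2=0$. Since $x_{U_2}\ne0$, we have $r_2\ge1/N$. The sum over $x_{B_1}$ is at most $e^{g\Lambda(-1/N)}\le e^{\zeta g-cg/N}$. The case $Y_1=0$ is symmetric.
\item Suppose $z_1z_2=0$ and $1\le Y_1\le Y_2$. The vectors $x_{B_1}$ with $Y_1=k$ have total base weight at most $(Cg)^k$, and $kY_2\ge k^2/2+Y_2/2$. The sum over $x_B$ is thus at most
\[
\sum_{k\ge1}(Cg)^ke^{-k^2/2}\,e^{g\Lambda(-1/2)}\le e^{C\log^2g+\zeta g-cg}.
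\]
The case $1\le Y_2\le Y_1$ is symmetric.
\end{itemize}
As $g/N=N^3$, the total weight outside the three phases is at most $e^{\zeta g-cN^3}$. Therefore $q$ is within total variation distance $e^{-cN^3}$ of
\begin{equation}\label{eq:mixture}
\tfrac{1-\eta}2\,q(\cdot\mid A_1)+\tfrac{1-\eta}2\,q(\cdot\mid A_2)+\eta\,q(\cdot\mid A_3).
\end{equation}
Every node of $U_i$ has interior mass at least $q(A_i)\iota^*\ge\tau$. Moreover, for every vector $v$,
\[
\Var\langle v,x\rangle\ge\max_{i=1,2}q(A_i)\Var(\langle v,x\rangle\mid A_i)\ge\tfrac16\Lambda''(0)\|v\|_2^2.
\]

\emph{Step 3: sampling without $b$.} The first two components of \eqref{eq:mixture} are explicit product measures. In the third, $(x_V,x_B)$ has probability proportional to
\begin{equation}\label{eq:third}
q_b(x_V)\prod_{j\in B}\nu_{-L}(x_j)\cdot\exp\{-Y_1Y_2-(Y_1X_2+Y_2X_1)/N\}.
\end{equation}
Draw $x_V$ by Proposition~\ref{prop:base}(a), draw $x_B$ from the product measure, and accept with probability equal to the last factor. The proposal has $x_B=0$ with probability at least $1/2$, and it is then accepted. Thus $m$ attempts all fail with probability at most $2^{-m}$. This samples $q$ with error $O(m2^{-m})$ from $m$ solutions of each $\phi_e$. It uses neither $b$ nor $J$.

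\emph{Step 4: nondegeneracy.} Let $f$ be a quadratic with $\|f\|_{L^2(q)}=1$. Its conditional $L^2$ norm on each $A_i$ is at most $\sqrt{2/\eta}$. Call a polynomial \emph{controlled} if its coefficients are at most $N^C$ in absolute value. Write
\[
f=f_0+(1-z_1)f_1+(1-z_2)f_2+(1-z_1)(1-z_2)f_{12},
\]
where $f_0$ is a quadratic in $(x_V,x_B)$, $f_1$ and $f_2$ are affine in these variables, and $f_{12}$ is a number.

On $A_3$ we have $f=f_0$. Let $v\in\{0,1\}^B$ have at most two ones. At $x_B=v$, the product in \eqref{eq:third} is at least $ce^{-2L}$, and the last factor is at least $e^{-1-2R}$. The total mass of \eqref{eq:third} is at most one. Hence
\[
q(x_V,\,x_B=v\mid A_3)\ge N^{-C}q_b(x_V).
\]
By Proposition~\ref{prop:base}(b), $f_0(\cdot,v)$ is controlled for every such $v$. Its value at $v=0$ and its first and second differences in $v$ give all the coefficients of $f_0$. So $f_0$ is controlled.

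Given $A_1$, the nodes of $U_1$ are independent with law $\nu_0$. Their centered monomials of degree at most two are orthogonal, with norms at least $c$. Thus the restriction of $f$ to $x_{U_2}=0$ is controlled. This restriction is
\[
f_0+f_2+(1-z_1)(f_1+f_{12}),
\]
so $f_2$ and $f_1+f_{12}$ have controlled restrictions to $x_{U_2}=0$. In the same way, $f_1$ and $f_2+f_{12}$ have controlled restrictions to $x_{U_1}=0$. These four statements bound every coefficient of the affine functions $f_1,f_2$, and then $f_{12}$. Hence $q$ is $N^C$-nondegenerate.

\emph{Step 5: conclusion.} Let $q^H$ be $q$ with $p-2g$ isolated nodes of law $\nu_0$ added. This preserves the bounds on interior mass and covariance. There are at most $g^2$ nonzero parameters, and their absolute values lie between $c/N$ and $Cg$. By Step 4 and Lemma~\ref{lem:pad}, the eigenvalues of $\cI(q^H)$ lie in $[N^{-C},N^C]$. Since $N=\poly(m)$, a sufficiently small $\kappa$ gives $q^H\in\cW(p,p^\varepsilon)$, which proves (a).

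By Step 3, a polynomial-size circuit independent of $H$ maps a view with $nm$ solutions per circuit to $n$ observations from $q^H$, with error $O(nm2^{-m})$. Lemma~\ref{lem:hidden}(b) gives (b). \qed

\end{document}
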